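# Limits of Data-Driven Safety Verification of Stochastic Systems with Lipschitz Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salamati, Lavaei, Soudjani and Zamani verify the safety of an unknown stochastic system from sampled transitions. They assume Lipschitz and variance bounds for polynomial barrier candidates of degree at most $k$. We determine how small a failure probability can be certified when these bounds are the only prior knowledge. Suppose that the state set is a convex body, the initial set has no isolated points, and the system satisfies the bounds strictly. Then the limit is the value of a dynamic program over moment-matching transition laws. No sound verifier improves on it, even with unlimited adaptive simulation, and uniform sampling approaches it.

We then ask how many samples bring a verifier within $\epsilon$ of this limit for all systems at once, allowing a fixed margin around the unsafe set. We treat the unit cube with slab-shaped initial and unsafe sets, even $k$, and sufficiently large prior bounds. In dimension one the answer is $(1/\epsilon)^{\Theta(k^T)}$, which is doubly exponential in the horizon $T$. In higher dimensions no finite number suffices once $\epsilon$ is small.

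## 1. Introduction

Barrier certificates bound the probability that a stochastic system reaches an unsafe set through an inequality on one-step expectations (Kushner, 1967; Prajna et al., 2007). When the model is unknown, this inequality has to be inferred from data. Salamati et al. (2021, 2024) do so with a scenario program, building on Mohajerin Esfahani et al. (2015). Their main theorem uses two facts about the dynamics: the barrier constraints are Lipschitz in the state, and the barrier has bounded variance at the next state. One may hope that a better certificate or a better sampling scheme would bring the certified probability down to the true one under the same assumptions.

Known lower bounds address other questions. Certifying the maximum of a Lipschitz function has a cost that is polynomial in the inverse accuracy for fixed dimension (Bachoc et al., 2021; Zhao, 2026). This concerns checking a given inequality, rather than safety itself. Lu and Yi (2026) and Akshay et al. (2026) give lower bounds for certification in finite Markov decision processes. For continuous states, the closest result we know is that of Liu et al. (2026). They show that estimating the reachable set of an expanding deterministic system from independent endpoints needs a number of samples that is singly exponential in the horizon.

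Worst-case safety under moment information has also been studied. Yang (2018) gives a dynamic program for it, and Loureiro and Cunis (2026) give semidefinite relaxations. In that literature the moment description is a modelling choice. Here the verifier observes exact successors and may estimate any feature of their distribution.

Our contribution has two parts.

1. **The exact limit.** Under the geometric conditions of Section 2, and for every system that meets the prior bounds strictly, we identify the infimum $\rho^*$ of the certifiable failure probabilities (Theorems 4.2 and 4.4). It depends on the system only through its first $k$ conditional moments. It can be positive when the true failure probability is zero.

2. **The cost of reaching it.** In the setting of Section 5 (unit cube, even $k$, large prior bounds, fixed margin), the worst-case sample size for accuracy $\epsilon\le1/4$ lies between $\frac14\epsilon^{-k^{T-1}}$ and $\epsilon^{-Ck^T}$ in dimension one. In higher dimensions it is infinite for small $\epsilon$ (Theorem 5.1).

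All our lower bounds allow adaptive queries and reuse of noise realizations. They do not apply to a verifier with further structural knowledge, such as additivity of the noise.

Several ingredients are borrowed. The principle that a confidence bound must cover all indistinguishable alternatives goes back to Bahadur and Savage (1956) and Donoho (1988). The recursion in Section 3 is of the type used by Yang (2018). Hidden bumps and moment-matching pairs are standard lower-bound tools, and the second case of Lemma 5.3 is a variant of a moment comparison of Wu and Yang (2020). To our knowledge, the two main results are new.

## 2. System Definition and Problem Statement

### 2.1 Notations and Preliminaries

The Euclidean norm is $\|\cdot\|$. The state set $X\subset\mathbb R^n$ is compact and convex with nonempty interior. A *law* is a Borel probability measure on $X$, and $\delta_x$ is the point mass at $x$.

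Fix $k\ge1$, and let $\varphi(x)\in\mathbb R^Q$ list the monomials of degree at most $k$. Barrier candidates are $\mathrm B(b,x)=b^\top\varphi(x)$, where $b$ ranges over a compact set $\mathcal B$ that spans $\mathbb R^Q$. For a law $\mu$, put
$$m(\mu)=\int\varphi\,d\mu,\qquad v(\mu)=\max_{b\in\mathcal B}\operatorname{Var}_\mu\big(\mathrm B(b,\cdot)\big).$$

We use the following theorem of Richter (1957). Given a probability measure and finitely many integrable functions, there is a finitely supported probability measure that gives each of these functions the same integral.

### 2.2 System Definition

**Definition 2.1.** A system $\mathcal S$ is a recursion $x(t+1)=f(x(t),w(t))$ on $X$, with $f$ measurable and $w(t)$ i.i.d. We write $P_x$ for the law of $f(x,w)$.

The following definition expresses the hypotheses of Salamati et al. (2021, Assumption 5.1 and Theorem 4.1), imposed on all candidates.

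**Definition 2.2.** Given $L,M>0$, the system is *admissible* if:

- for every $b\in\mathcal B$, the maps $x\mapsto \mathrm B(b,x)$ and $x\mapsto b^\top m(P_x)-\mathrm B(b,x)$ are $L$-Lipschitz on $X$;
- $v(P_x)\le M$ for every $x\in X$.

It is *strictly admissible* if these conditions hold with some $L_0<L$ and $M_0<M$.

Since $\mathcal B$ spans $\mathbb R^Q$, there is $\Lambda\ge1$, depending only on $\mathcal B$ and $L$, such that every admissible system satisfies
$$\|m(P_x)-m(P_{x'})\|_\infty\le\Lambda\|x-x'\|.\tag{2.1}$$

### 2.3 Problem Statement

Fix a horizon $T\ge1$ and nonempty compact sets $X_{in},X_u\subset X$. We assume throughout that $X_{in}$ has no isolated points. Define
$$\operatorname{risk}(\mathcal S)=\sup_{x(0)\in X_{in}}\mathbb P\big(x(t)\in X_u\text{ for some }0\le t\le T\big).$$

**Definition 2.3.** A *verifier* is a randomized procedure that makes queries adaptively. A query specifies a state $x$ and an index $j$, and returns $f(x,w_j)$. Here $w_1,w_2,\dots$ are unobserved independent copies of the noise. After almost surely finitely many queries, the verifier outputs $\hat\rho\in[0,1]$. For $\beta\in(0,1)$, it is *$\beta$-sound* if
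$$\mathbb P_{\mathcal S}\big(\hat\rho<\operatorname{risk}(\mathcal S)\big)\le\beta\quad\text{for every admissible }\mathcal S.$$

This model includes scenario programs, grids and simulation of whole trajectories. A test for a prescribed level $\rho$ is a verifier that outputs $\rho$ on acceptance and $1$ otherwise.

> **Problem 2.4.** For a given system, how small can the output of a sound verifier be? How many queries are needed to approach this limit?

## 3. Barrier Certificates and the Moment Bound

A function $\mathrm B\ge0$ on $X$ is a *barrier certificate* with constants $\lambda>1$ and $c\ge0$ if $\mathrm B\le1$ on $X_{in}$, $\mathrm B\ge\lambda$ on $X_u$, and $\int\mathrm B\,dP_x\le\mathrm B(x)+c$ on $X$. It yields the bound $\operatorname{risk}(\mathcal S)\le(1+cT)/\lambda$. We compare this bound with the following quantity.

**Definition 3.1.** For an admissible system and $\eta\ge0$, let
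$$\mathcal A^\eta(x)=\{\mu:\ \|m(\mu)-m(P_x)\|_\infty\le\eta,\ v(\mu)\le M\}.$$
Define
$$V_0^\eta=\mathbf 1_{X_u},\qquad V^\eta_{t+1}(x)=\max\Big\{\mathbf 1_{X_u}(x),\ \sup_{\mu\in\mathcal A^\eta(x)}\int V_t^\eta\,d\mu\Big\},\tag{3.1}$$
and $\rho^\eta=\sup_{X_{in}}V_T^\eta$. For $\eta=0$ we write $\mathcal A$, $V_t$ and $\rho^*$. We call $\rho^*$ the *moment bound*.

**Lemma 3.2.** For every admissible system:

1. Each $V_t^\eta$ is upper semicontinuous, and the suprema above are attained.
2. $\operatorname{risk}(\mathcal S)\le\rho^*$, and $\rho^\eta\downarrow\rho^*$ as $\eta\downarrow0$.
3. If $b^\top\varphi$ is a barrier certificate, then $\rho^\eta\le\big(1+(c+\eta\|b\|_1)T\big)/\lambda$.

*Proof.* (1) The set of laws is weakly compact, and $m$ and $v$ are weakly continuous. By (2.1), the set $\{(x,\mu):\mu\in\mathcal A^\eta(x)\}$ is compact. Its section at $x$ contains $P_x$. If $V$ is bounded and upper semicontinuous, so is $\mu\mapsto\int V\,d\mu$. The claim follows by induction.

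(2) The inequality follows from $P_x\in\mathcal A(x)$. Suppose $V_t^\eta\downarrow V_t$ pointwise. Fix $x\notin X_u$ and take maximizers $\mu_\eta$ in (3.1). Along a sequence $\eta\downarrow0$, they converge to some $\mu\in\mathcal A(x)$. For every fixed $\eta'>0$,
$$\lim_{\eta\downarrow0}V_{t+1}^\eta(x)\le\limsup\int V_t^{\eta'}d\mu_\eta\le\int V_t^{\eta'}d\mu .$$
Letting $\eta'\downarrow0$ gives $V^\eta_{t+1}(x)\downarrow V_{t+1}(x)$. The same argument, applied to maximizers in $X_{in}$, gives $\rho^\eta\downarrow\rho^*$.

(3) Induction gives $V_t^\eta\le\big(b^\top\varphi+t(c+\eta\|b\|_1)\big)/\lambda$. ∎

Thus $\rho^*$ lies between the true risk and every barrier bound of degree at most $k$.

## 4. Limit of Data-Driven Safety Guarantees

We first record that a verifier cannot detect a change at states that it does not query.

**Lemma 4.1.** Let $P'$ be a Markov kernel on $X$ with $P'_x=P_x$ outside a Borel set $Z$. There is a system $\mathcal S'$ with kernel $P'$ such that, for every verifier and every event $E$ concerning its output,
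$$\mathbb P_{\mathcal S}(E)\le\mathbb P_{\mathcal S'}(E)+\mathbb P_{\mathcal S}(\text{some queried state lies in }Z).$$

*Proof.* Use the noise $(w,u)$, where $u$ is independent of $w$ and uniform on $[0,1]$. Outside $Z$, put $f'(x,(w,u))=f(x,w)$. On $Z$, generate $P'_x$ measurably from $u$. With the same randomness, the two runs of the verifier agree until a query falls in $Z$. ∎

The next theorem is the first main result. It holds for each system separately and places no bound on the number of queries.

**Theorem 4.2.** Let $\mathcal S$ be strictly admissible. Every $\beta$-sound verifier satisfies
$$\mathbb P_{\mathcal S}\big(\hat\rho<\rho^*(\mathcal S)\big)\le\beta .$$

There are two obstacles to the proof. The maximizing laws in (3.1) depend on time, whereas a system is time-invariant. Also, the verifier may query exactly the states that these laws visit. We overcome both by leaving those states unchanged and placing a separate, rarely queried copy next to each of them for each time step.

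*Proof.* If $X_{in}$ meets $X_u$, the risk is $1$ and the claim follows from soundness. Assume otherwise. Fix $\epsilon\in(0,1/4)$ with $(1+2\epsilon)L_0<L$.

*Step 1: a finite strategy.* Let $y_0$ maximize $V_T$ on $X_{in}$, and put $Y_0=\{y_0\}$. For $t<T$ and $y\in Y_t\setminus X_u$, take a maximizer $\mu\in\mathcal A(y)$ of $\int V_{T-t-1}\,d\mu$. Apply Richter's theorem to $(1-\epsilon)\mu+\epsilon P_y$, preserving the integrals of $V_{T-t-1}$ and of all monomials of degree at most $2k$. Since $\mu$ and $P_y$ have the same moments, the resulting finitely supported law $\mu_{y,t}$ satisfies
$$m(\mu_{y,t})=m(P_y),\qquad v(\mu_{y,t})\le M_1:=M-\epsilon(M-M_0),$$
$$\int V_{T-t-1}\,d\mu_{y,t}\ge V_{T-t}(y)-\epsilon.\tag{4.1}$$
Let $Y_{t+1}$ be the union of these supports. The set $Y=\bigcup_{t\le T}Y_t$ is finite.

*Step 2: freezing the kernel near $Y$.* The sets $Z_r=\{x\in X:0<\operatorname{dist}(x,Y)<r\}$ decrease to the empty set as $r\downarrow0$, and the verifier makes finitely many queries. So we can choose $r>0$ such that:

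- under $\mathcal S$, the verifier queries $Z_r$ with probability at most $\epsilon$;
- the closed balls of radius $r$ around the points of $Y$ are disjoint;
- $(\sqrt{M_1}+L_0r)^2+L_0^2r^2<M$.

Put $r_0=re^{-1/\epsilon}$. For $y\in Y$ and $\|x-y\|\le r$, replace $P_x$ by
$$a(x)P_x+(1-a(x))P_y,\qquad a(x)=\epsilon\log\frac{\max\{\|x-y\|,r_0\}}{r_0}.\tag{4.2}$$
This law equals $P_y$ when $\|x-y\|\le r_0$, and equals $P_x$ when $\|x-y\|=r$.

*Step 3: inserting copies.* Since $y_0$ is not isolated in $X_{in}$, there is $z_{y_0,0}\in X_{in}$ at some distance $s_0\in(0,r_0/2]$ from $y_0$. Put $s_t=\epsilon^ts_0$. For $1\le t\le T$ and $y\in Y_t\setminus X_u$, choose $z_{y,t}\in X$ at distance $s_t$ from $y$. This is possible because $X$ is convex and has diameter at least $s_0$. For $y\in Y_t\cap X_u$, put $z_{y,t}=y$.

For $t<T$ and $y\in Y_t\setminus X_u$, let $\nu_{y,t}$ be the image of $\mu_{y,t}$ under $y'\mapsto z_{y',t+1}$. On the ball $\|x-z_{y,t}\|\le s_t/2$, replace the law (4.2) by
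$$\tau(x)\nu_{y,t}+(1-\tau(x))P_y,\qquad \tau(x)=1-2\|x-z_{y,t}\|/s_t.\tag{4.3}$$
This ball lies in the shell $s_t/2\le\|x-y\|\le3s_t/2$. Hence these balls are disjoint, avoid $Y$, and lie where $a=0$. The resulting kernel $P'$ differs from $P$ only on $Z_r$.

*Step 4: admissibility.* Fix $b\in\mathcal B$. Write $\mathrm B=\mathrm B(b,\cdot)$, $F(x)=\int\mathrm B\,dP_x$ and $F'(x)=\int\mathrm B\,dP'_x$. The function $F$ is $2L_0$-Lipschitz, and $F'$ is continuous.

Where (4.2) applies,
$$F'-\mathrm B=a\,(F-\mathrm B)+(1-a)\,(F(y)-\mathrm B).$$
The pointwise Lipschitz constant of this function is at most $L_0$ near $y$. At any other $x$ it is at most
$$L_0+\frac{\epsilon}{\|x-y\|}\,|F(x)-F(y)|\le(1+2\epsilon)L_0 .$$

Where (4.3) applies, $F'-\mathrm B=F(y)-\mathrm B+\tau\Delta$, with
$$|\Delta|=\Big|\int\mathrm B\,d\nu_{y,t}-\int\mathrm B\,d\mu_{y,t}\Big|\le L_0s_{t+1}.$$
Since $\tau$ is $(2/s_t)$-Lipschitz, the constant is again at most $(1+2\epsilon)L_0$. Elsewhere $F'=F$. As $X$ is convex, $F'-\mathrm B$ is $L$-Lipschitz.

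Each modified law is a mixture of two laws. Under each of the two, $\mathrm B$ has standard deviation at most $\sqrt{M_1}+L_0r$, and the two means differ by at most $2L_0r$. The variance under the mixture is therefore at most $(\sqrt{M_1}+L_0r)^2+L_0^2r^2<M$. So the system $\mathcal S'$ given by Lemma 4.1 is admissible.

*Step 5: the risk.* From $z_{y,t}$, with $t<T$ and $y\notin X_u$, the system $\mathcal S'$ moves to $z_{y',t+1}$ with $y'\sim\mu_{y,t}$. Backward induction with (4.1) shows that it reaches $X_u$ from $z_{y,t}$ within $T-t$ steps with probability at least $V_{T-t}(y)-(T-t)\epsilon$. Thus $\operatorname{risk}(\mathcal S')\ge\rho^*-T\epsilon$.

Soundness on $\mathcal S'$ and Lemma 4.1 give
$$\mathbb P_{\mathcal S}(\hat\rho<\rho^*-T\epsilon)\le\beta+\epsilon .$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

**Remark 4.3.** The mixing weights in (4.2) and (4.3) are continuous. So if $x\mapsto P_x$ is continuous, weakly or in total variation, then so is $x\mapsto P'_x$. Knowing such continuity without a modulus does not help the verifier. The condition on $X_{in}$ cannot simply be dropped: for a single initial state, simulation of trajectories estimates the true risk.

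The following procedure shows that the limit is attained. We count only its queries and make no claim about its running time.

**Algorithm 1** (input: $\eta\in(0,1]$ and $N$).

1. Partition $X$ into the Voronoi cells of a maximal $\eta/(8\Lambda)$-separated set.
2. Draw $N$ independent uniform states $x_i$, and one successor $x_i^+$ of each with fresh noise.
3. For each cell $j$, let $\hat m_j$ be the average of $\varphi(x_i^+)$ over the $x_i$ in that cell.
4. For $x$ in cell $j$, put $\hat{\mathcal A}(x)=\{\mu:\|m(\mu)-\hat m_j\|_\infty\le\eta/2,\ v(\mu)\le M\}$.
5. If a cell has no sample or one of these sets is empty, output $1$. Otherwise run (3.1) with $\hat{\mathcal A}$ and output the supremum of the resulting function over $X_{in}$ at horizon $T$.

**Theorem 4.4.** There is $C=C(X,k,\mathcal B,L)$ with the following property. If $N\ge C\eta^{-(n+2)}\log\frac2{\eta\beta}$, then for every admissible system Algorithm 1 satisfies
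$$\mathbb P_{\mathcal S}\big(\rho^*\le\hat\rho\le\rho^\eta\big)\ge1-\beta .$$
In particular it is $\beta$-sound. For each system and each $\rho>\rho^*$, it outputs at most $\rho$ with probability at least $1-\beta$ once $\eta$ is small enough.

*Proof.* Each cell has diameter at most $\eta/(4\Lambda)$. It contains the intersection of $X$ with an open ball of radius $\eta/(16\Lambda)$ centered in $X$. By convexity, each cell therefore has volume fraction at least $p=c_0\eta^n$, where $c_0=c_0(X,\Lambda)>0$. There are at most $1/p$ cells.

By the Chernoff bound, every cell receives at least $Np/2$ samples, except with probability $p^{-1}e^{-Np/8}$. Condition on states with this property, and put $G=\max_X\|\varphi\|_\infty$. By Hoeffding's inequality, every $\hat m_j$ is within $\eta/4$ of the corresponding average of $m(P_{x_i})$, except with probability
$$2Qp^{-1}\exp\big(-Np\eta^2/(64G^2)\big).$$
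For large $C$, these two probabilities sum to at most $\beta$.

On the remaining event, (2.1) gives $\|\hat m_j-m(P_x)\|_\infty\le\eta/2$ throughout cell $j$. Hence $\mathcal A(x)\subset\hat{\mathcal A}(x)\subset\mathcal A^\eta(x)$ for all $x$. Monotonicity of (3.1) and Lemma 3.2 give the claims. ∎

The next result shows how far the limit can be from the true risk.

**Proposition 4.5.** Let $k$ be even and $f(x,w)=f_a(x)+\sigma w$. Suppose that $f_a:X\to\operatorname{int}X$ is continuous, that $w$ is bounded and has a density, and that the system is admissible for all small $\sigma$. Suppose also that the noise-free trajectories from $X_{in}$ avoid $X_u$ up to time $T$. Then, as $\sigma\downarrow0$, the risk is eventually $0$, while $\rho^*=\Theta(\sigma^k)$.

*Proof.* By compactness there is $\kappa>0$ such that trajectories perturbed by at most $\kappa$ per step still avoid $X_u$. So the risk vanishes for small $\sigma$.

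The function $y\mapsto\|y-f_a(x)\|^k$ is a polynomial of degree $k$. Under any law in $\mathcal A(x)$, a perturbation larger than $\kappa$ thus has probability at most $\sigma^k\mathbb E\|w\|^k/\kappa^k$. Summing over the $T$ steps gives the upper bound.

For the lower bound, fix $x\in X_{in}$ and $u\in X_u$, and put $w_\sigma=(u-f_a(x))/\sigma$. Let $D$ be a closed ball containing the support of $w$. The vector $\mathbb E\varphi(w)$ lies in the relative interior of the set of moment vectors of probability measures on $D$. Otherwise a nonzero polynomial that is nonnegative on $D$ would vanish almost surely at $w$, which is impossible for a density.

Since $\|\varphi(w_\sigma)\|_\infty=O(\sigma^{-k})$, there is $c_0>0$ such that, for $p=c_0\sigma^k$ and small $\sigma$, the vector
$$\big(\mathbb E\varphi(w)-p\,\varphi(w_\sigma)\big)/(1-p)$$
is the moment vector of a probability measure $\xi$ on $D$. Let $w'\sim(1-p)\xi+p\delta_{w_\sigma}$. For small $\sigma$, the law of $f_a(x)+\sigma w'$ is supported in $X$, has the moments of $P_x$, and satisfies $v\le L^2\sigma^2\mathbb E\|w\|^2\le M$. It gives $X_u$ mass at least $p$, so $\rho^*\ge p$. ∎

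## 5. Number of Samples Needed to Reach the Limit

In Theorem 4.4, the required $\eta$ depends on the unknown system. We now ask for a sample size that is fixed in advance.

Throughout this section, $k\ge2$ is even, $\beta\in(0,1/4]$, and
$$X=[0,1]^n,\qquad X_{in}=\{x\in X:x_1\ge\tfrac78\},\qquad X_u=\{x\in X:x_1\le\tfrac18\}.$$
With $R=\max_{b\in\mathcal B}\|b\|_1$, we assume $L>33kR$ and $M>R^2$. Then every law satisfies the variance bound. Moreover, a system is strictly admissible whenever $x\mapsto m(P_x)$ is $32k$-Lipschitz for $\|\cdot\|_\infty$.

To exclude difficulties caused by grazing the unsafe set, we grant the verifier a margin. Let $V_t^+$ and $\rho^+$ denote the value functions and the moment bound for the larger unsafe set $X_u^+=\{x\in X:x_1\le1/4\}$. Let $N(T,\epsilon)$ be the least $N$ for which some $\beta$-sound verifier with at most $N$ queries satisfies
$$\mathbb P_{\mathcal S}\big(\hat\rho\le\rho^+(\mathcal S)+\epsilon\big)\ge1-\beta\quad\text{for every admissible }\mathcal S .$$
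Soundness still refers to $X_u$.

**Theorem 5.1.** In this setting, the following hold for all $T\ge1$.

(a) If $n=1$, there is $C=C(k,\mathcal B,L,\beta)$ such that, for all $\epsilon\in(0,1/4]$,
$$\tfrac14\,\epsilon^{-k^{T-1}}\le N(T,\epsilon)\le\epsilon^{-Ck^T}.$$

(b) If $n\ge2$, there is $\epsilon_0=\epsilon_0(k)>0$ such that $N(T,\epsilon)=\infty$ for all $\epsilon\in(0,\epsilon_0)$.

For example, with $n=1$, $k=2$, $T=10$ and $\epsilon=0.1$, more than $10^{511}$ queries are needed in the worst case. Both lower bounds use the following counting argument.

**Lemma 5.2.** Let $\mathcal S$ be admissible with $\rho^+(\mathcal S)=0$, and let $Z_1,\dots,Z_I$ be disjoint Borel sets. Suppose that, for each $i$, some change of the kernel on $Z_i$ gives an admissible system with risk greater than $\epsilon$. Then $N(T,\epsilon)\ge I/2$.

*Proof.* Consider a verifier as in the definition of $N(T,\epsilon)$, with at most $N$ queries. Under $\mathcal S$ it queries some $Z_i$ with probability at most $N/I$. Lemma 4.1, applied to $\{\hat\rho\le\epsilon\}$, gives $1-\beta\le\beta+N/I$. ∎

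### 5.1 Lower Bound in Dimension One

We build two families of trajectories that never meet, one safe and one not. Their transition laws agree in all moments of order below $k$. The Lipschitz condition then allows a separation of order $h^k$ to grow to order $h$ in one step.

*Proof of the lower bound in (a).* For $j\ge1$ and $0\le i\le k$, put
$$h_j=\frac{\epsilon^{k^{j-1}}}{8k},\qquad z_{j,i}=\frac12+2^{-j-3}+ih_j .$$
We call $\{z_{j,0},\dots,z_{j,k}\}$ cluster $j$. Since $kh_j\le4^{-j}/8\le2^{-j-4}$, it lies in $\frac12+2^{-j-3}[1,\frac32]$. Its distance from every cluster of larger index is at least $2^{-j-5}$.

Define the laws
$$G_j=2^{1-k}\sum_{i\text{ odd}}\binom ki\delta_{z_{j,i}},\qquad H_j=2^{1-k}\sum_{i\text{ even}}\binom ki\delta_{z_{j,i}}\qquad(j\ge1),$$
$$G_0=\delta_{1/2},\qquad H_0=(1-2\epsilon)\delta_{1/2}+2\epsilon\,\delta_0 .$$
For $j\ge1$, the difference $H_j-G_j$ is a multiple of a $k$th finite difference. So the moments of order below $k$ agree, and the $k$th moments differ by $2^{1-k}k!\,h_j^k\le h_{j+1}$. For $j=0$ the moments differ by at most $\epsilon=8kh_1$. Hence
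$$\|m(G_j)-m(H_j)\|_\infty\le8k\,h_{j+1}\qquad(j\ge0).\tag{5.1}$$

Define $\mathcal S$ by $P_x=G_{T-1}$ on $X_{in}$ and, for $1\le j\le T-1$,
$$P_{z_{j,i}}=\begin{cases}G_{j-1},&i\text{ odd},\\ H_{j-1},&i\text{ even}.\end{cases}$$
Interpolate the laws linearly across the gaps between these states. Keep the law constant to the left of the leftmost one.

*Admissibility.* It suffices to bound the difference quotients of $m(P_x)$ between the states just specified.

- Within one cluster, they are at most $8k$ by (5.1).
- For clusters $2\le j<j'$, both laws are supported in $[\frac12,\frac12+3\cdot2^{-j-3}]$. The monomials are $k$-Lipschitz, so the quotients are at most $12k$.
- Within $X_{in}$, they vanish.
- All other pairs are at distance at least $1/64$, and all moments lie in $[0,1]$. The quotients are at most $64$.

Thus $x\mapsto m(P_x)$ is $32k$-Lipschitz.

*The moment bound vanishes.* For $j\ge1$, the polynomial $\prod_{i\text{ odd}}(y-z_{j,i})^2$ has degree $k$ and integral zero under $G_j$. So every law with the moments of $G_j$ is supported on the odd points of cluster $j$. Likewise, $G_0$ is the only law with its moments. By induction, $V_j^+=0$ on the support of $G_j$ for $j\le T-1$. Hence $\rho^+(\mathcal S)=0$.

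*Alternatives.* The set $X_{in}$ contains
$$I=\lfloor1/(16h_T)\rfloor\ge\tfrac12\,\epsilon^{-k^{T-1}}$$
disjoint open intervals of length $2h_T$. On one of them, with center $x^\circ$, replace $P_x$ by
$$\tau(x)H_{T-1}+(1-\tau(x))G_{T-1},\qquad\tau(x)=1-|x-x^\circ|/h_T .$$
By (5.1), the moments remain $32k$-Lipschitz. From $x^\circ$, the successive states have laws $H_{T-1},\dots,H_0$. The risk is therefore at least $2\epsilon$, and Lemma 5.2 gives the bound. ∎

### 5.2 Upper Bound in Dimension One

The next lemma shows that the amplification used above is essentially the worst possible.

**Lemma 5.3.** There is $C_k\ge1$ with the following property. Let $\theta,d\in(0,1]$, and let $\mu,\nu$ be laws on $[0,1]$ with
$$\|m(\mu)-m(\nu)\|_\infty\le\theta\,(\theta d/C_k)^k .$$
Then there are random variables $U\sim\mu$ and $U'\in[0,1]$ such that $\mathbb E\varphi(U')=m(\nu)$ and $\mathbb P(|U-U'|>d)\le\theta$.

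*Proof.* Put $h=\theta d/C_k\le1$ and $e=m(\nu)-m(\mu)$, so that $\|e/\theta\|_\infty\le h^k$. Let $\mathcal M$ be the set of moment vectors of laws on $[0,1]$. Dropping the constant coordinate, we view it as a compact convex subset of $\mathbb R^k$.

*Case 1: $m(\mu)+e/\theta=m(\xi)$ for some law $\xi$.* Independently of $U$, let $U'=U$ with probability $1-\theta$, and draw $U'$ from $\xi$ otherwise. This has the required properties.

*Case 2: $m(\mu)+e/\theta\notin\mathcal M$.* The segment from $m(\nu)$ to this point contains a boundary point $m(\pi)$ of $\mathcal M$. That point is within $h^k$ of both $m(\mu)$ and $m(\nu)$.

A supporting hyperplane at $m(\pi)$ gives a nonzero polynomial of degree at most $k$ that is nonnegative on $[0,1]$ and vanishes on the support of $\pi$. List its zeros in $[0,1]$ as $\zeta_1,\dots,\zeta_s$, writing interior zeros twice and endpoint zeros once. Then $1\le s\le k$. On $[0,1]$, the function $\omega(y)=\prod_i|y-\zeta_i|$ is a polynomial of degree $s$, and
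$$\int\omega\,d\pi=0,\qquad\int\omega\,d\mu\le2^kh^k .$$

Let $g:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $g(0)=0$. Below, $c_1,c_2,c_3$ depend only on $k$. Mollifying at scale $h$ gives a smooth $g_h$ with $|g-g_h|\le h$ and
$$|g_h^{(j)}|\le c_1h^{1-k}\quad\text{on }[0,1],\qquad0\le j\le k.$$
Let $\ell$ be the Hermite interpolant of $g_h$ at $\zeta_1,\dots,\zeta_s$. By Newton's formula, the coefficients of $\ell$ have absolute sum at most $c_2h^{1-k}$. By the remainder formula, $|g_h-\ell|\le c_1h^{1-k}\omega$ on $[0,1]$. Therefore
$$\Big|\int g\,d(\mu-\pi)\Big|\le2h+(c_2+2^kc_1)h^{1-k}h^k=c_3h .$$

The same bound holds with $\nu$ in place of $\mu$. By Kantorovich–Rubinstein duality, $\mu$ and $\nu$ have a coupling with $\mathbb E|U-U'|\le2c_3h$. With $C_k=2c_3$, this is at most $\theta d$. Markov's inequality finishes the proof. ∎

*Proof of the upper bound in (a).* Put
$$\theta_t=2^{-t-1}\epsilon,\qquad d_0=\frac18,\qquad d_{t+1}=\frac{\theta_t}{2\Lambda}\Big(\frac{\theta_td_t}{C_k}\Big)^k,\qquad\eta=d_T .$$
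The sequence $d_t$ is decreasing. We claim that, for every admissible system and every $t\le T$,
$$V_t^\eta(x)\le V_t^+(x')+\sum_{j<t}\theta_j\qquad\text{whenever }|x-x'|\le d_t.\tag{5.2}$$

If $x\in X_u$, then $x'\in X_u^+$ and (5.2) is immediate. This also settles $t=0$. Suppose (5.2) holds for some $t<T$. Let $x\notin X_u$, $|x-x'|\le d_{t+1}$ and $\mu\in\mathcal A^\eta(x)$. By (2.1),
$$\|m(\mu)-m(P_{x'})\|_\infty\le\eta+\Lambda d_{t+1}\le\theta_t(\theta_td_t/C_k)^k .$$
Lemma 5.3 gives $U\sim\mu$ and $U'$ with $\mathbb P(|U-U'|>d_t)\le\theta_t$. The law of $U'$ lies in $\mathcal A(x')$, because every law satisfies the variance bound. Hence
$$\int V_t^\eta\,d\mu\le\mathbb E\,V_t^+(U')+\sum_{j\le t}\theta_j\le V_{t+1}^+(x')+\sum_{j\le t}\theta_j .$$
This proves (5.2), and so $\rho^\eta\le\rho^++\epsilon$.

Unrolling the recursion for $d_t$ gives
$$\log\frac1\eta=k^T\Big[\log8+\sum_{t<T}k^{-t-1}\Big((k+1)\log\frac1{\theta_t}+\log(2\Lambda C_k^k)\Big)\Big]\le C'k^T\log\frac1\epsilon,$$
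where $C'$ depends only on $k$ and $\Lambda$. Theorem 4.4 with this $\eta$ gives the bound. ∎

### 5.3 Higher Dimensions

For $n\ge2$, the analogue of Lemma 5.3 fails. A law whose moments determine its support can be arbitrarily close to one whose moments allow a fixed mass at a distant point.

*Proof of (b).* Let $e_1,e_2$ be the first two coordinate vectors. Put $t_0=0$, and let $\frac12=t_1<\dots<t_{k+1}=1$ be equally spaced. The divided difference at these $k+2$ nodes annihilates polynomials of degree at most $k$, and its coefficients alternate in sign. Normalizing its positive and negative parts gives two laws with the same moments: $G$ on the points $t_ie_1$ with $i$ odd, and $H$ on those with $i$ even. Put $\epsilon_0=H(\{0\})>0$.

For $s\in(0,1]$, obtain $G^s$ from $G$ by moving the atom $e_1$ to $e_1+se_2$. Then $\|m(G^s)-m(H)\|_\infty\le s$.

We claim that every law $\mu$ with $m(\mu)=m(G^s)$ is supported on the atoms of $G^s$. A polynomial of degree at most $k/2$ that vanishes on these atoms vanishes $\mu$-almost surely, since its square has integral zero.

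- If $k=2$, this confines $\mu$ to the line through the two atoms. That line meets $X$ exactly in the segment joining them. On this segment $(y_1-\frac12)(1-y_1)$ is nonnegative and has integral zero, which proves the claim.

- If $k\ge4$, put $p(t)=\prod_{i\text{ odd},\,i<k}(t-t_i)$. The polynomials
$$y_2(y_2-s),\qquad y_2(y_1-1),\qquad p(y_1)-p(1)y_2/s,\qquad y_3,\dots,y_n$$
have degree at most $k/2$. Their common zeros are exactly the atoms of $G^s$.

The system with $P_x=G^s$ for all $x$ is therefore admissible and has $\rho^+=0$.

Given any $I$, choose $I$ disjoint balls of a common radius $r\le1$ in $X_{in}$, and take $s=r$. On one of these balls, with center $x^\circ$, replace $P_x$ by $\tau H+(1-\tau)G^s$, where $\tau=1-\|x-x^\circ\|/r$. The moments are then $1$-Lipschitz, and the risk is at least $\epsilon_0$. For $\epsilon<\epsilon_0$, Lemma 5.2 gives $N(T,\epsilon)\ge I/2$. Since $I$ is arbitrary, $N(T,\epsilon)=\infty$. ∎

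**Remark 5.4.** Matching a barrier bound is much cheaper than reaching the limit. Suppose the system has a barrier certificate with coefficients in $\mathcal B$. By Lemma 3.2(3), Algorithm 1 with $\eta=\min\{1,\epsilon/(RT)\}$ comes within $\epsilon$ of its bound. For fixed $n$, this takes a number of samples polynomial in $T/\epsilon$.

## 6. Case Study

Consider the room temperature model of Salamati et al. (2021), with
$$X=[17,30],\qquad X_{in}=[17,18],\qquad X_u=[28,30],\qquad T=3,\qquad k=2 .$$
The closed loop adds noise to
$$f_a(x)=0.96x+0.6+0.018(55-x)u(x),$$
$$u(x)=-1.018\cdot10^{-6}x^4+7.563\cdot10^{-5}x^3-0.001872x^2+0.02022x+0.3944 .$$
Direct calculation gives $0<f_a'<1$ on $X$, together with
$$f_a(17)\approx17.2508,\qquad f_a(20)\approx20.1101,\qquad f_a(30)\approx29.6401 .$$
In particular, $x+0.1\le f_a(x)\le x+0.26$ on $[17,20]$.

We take the added noise to be Gaussian with standard deviation $0.0125$, truncated to $[-0.25,0.25]$ so that the state stays in $X$. The truncation is at twenty standard deviations, so the resulting standard deviation $\sigma$ equals $0.0125$ to far more digits than we use. Fix any $\mathcal B$, $L$ and $M$ for which this system is strictly admissible. Its risk is zero, because the temperature stays below $20$ for three steps.

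*Lower bound on $\rho^*$.* At $x\in[18,19]$, put $D=28-f_a(x)\le9.9$. Consider the law with mass $\sigma^2/(\sigma^2+D^2)$ at $28$ and the remaining mass at $f_a(x)-\sigma^2/D$. It has the mean and variance of $P_x$.

Under this law, a quadratic $\mathrm B$ has variance $\sigma^2\mathrm B'(\bar y)^2$, where $\bar y$ is the midpoint of the two atoms. We have $\bar y=f_a(x')$ for some $x'\in X$. By symmetry of the noise, the variance of $\mathrm B$ under $P_{x'}$ is at least $\sigma^2\mathrm B'(\bar y)^2$. The two-point law therefore lies in $\mathcal A(x)$.

Start at $18$ and use these laws. The safe branch stays in $[18,19]$, so
$$\rho^*\ge1-\Big(1-\frac{\sigma^2}{\sigma^2+9.9^2}\Big)^3>4.7\cdot10^{-6}.$$

*Upper bound on $\rho^*$.* A noise-free trajectory $\bar x_t$ from $X_{in}$ satisfies $\bar x_t\le18.78$ for $t\le3$. Since $f_a$ is $1$-Lipschitz, backward induction gives
$$V_{3-t}(x)\le\frac{(x-\bar x_t)^2+(3-t)\sigma^2}{9.22^2}.$$
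Hence $\rho^*\le3\sigma^2/9.22^2<5.6\cdot10^{-6}$.

*Quadratic barriers.* A quadratic with values in $[0,1]$ on $[17,18]$ satisfies, by Lagrange interpolation,
$$\mathrm B(28)=210\,\mathrm B(17)-440\,\mathrm B(17.5)+231\,\mathrm B(18)\le441 .$$
So every quadratic barrier certificate has $\lambda\le441$.

| Quantity | Failure probability |
|---|---|
| Bound reported by Salamati et al. (2021) | $0.1$ |
| Bound from any quadratic barrier certificate | at least $1/441\approx2.3\cdot10^{-3}$ |
| Limit $\rho^*$ over all sound verifiers | between $4.7\cdot10^{-6}$ and $5.6\cdot10^{-6}$ |
| True risk with truncated noise | $0$ |

With enough data, the same assumptions support a bound more than $400$ times smaller than that of any quadratic barrier. No amount of data supports a bound of $4.7\cdot10^{-6}$.

## 7. Conclusion

When Lipschitz and variance bounds on polynomial barrier candidates are the only prior knowledge, the moment bound is the exact limit of certification for every strictly admissible system. For even degree in the setting of Section 5, approaching it uniformly costs $(1/\epsilon)^{\Theta(k^T)}$ samples in dimension one. In higher dimensions no fixed budget suffices for small $\epsilon$. We have not determined this cost for odd degrees or when the variance bound is active.
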